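# A Fourth-Root Law for Data-dependent Robustness Analysis of Pairwise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-dependent robustness bounds for pairwise learning become informative only when the sample size exceeds the number of cells that the data occupy. In metric learning, however, the loss usually sees two inputs only through their difference. We ask how many examples the best data-dependent bound needs in this case. For inputs spread over a grid of $K$ cells in fixed dimension, the answer is of order $K^{1/4}$. At this sample size every example typically sits alone in its cell, and the empirical risk can be entirely misleading. Our general bound holds for every distribution. It replaces the number of occupied cells by a doubling constant, at the cost of a fourth-root term that no valid bound can avoid. For Lipschitz losses of differences in dimension $d$, the optimal width of a data-dependent bound is of order $n^{-1/2}+n^{-4/d}$ at every square-integrable density, although the risks themselves can be estimated uniformly at rate $n^{-1/2}$.

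**Keywords:** Pairwise learning, Algorithmic robustness, Data-dependent bounds, Metric learning

## 1. Introduction

Algorithmic robustness explains generalization without reference to a model class. If the loss of the learned model is nearly constant on each of $K$ cells, its generalization gap is controlled by $\sqrt{K/n}$ (Xu and Mannor, 2012). Kawaguchi et al. (2022) replaced $K$, up to a logarithm, by the number $|\mathcal T_{\mathbf s}|$ of cells containing a training example. Such a bound benefits from favorable data without assuming that the data are favorable.

Bellet and Habrard (2015) brought robustness to metric learning, and Wu, Wu and Lei (2025) obtained the data-dependent version for general pairwise losses. Their bound has the same order as the pointwise one, because it is proved by estimating the probability of each cell. In particular, it is vacuous when $|\mathcal T_{\mathbf s}|=n$.

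Yet their leading examples, the Mahalanobis learners, do not require these probabilities. The loss depends on the inputs only through $x-x'$, so only the law of the differences matters. This suggests a question: *for losses of this kind, how many examples are needed before some data-dependent robustness bound becomes informative?*

We answer this question with three results.

1. We construct a risk estimate and a radius, both computed from the sample, that are valid for every distribution and every algorithm that is robust in terms of differences. For data spread evenly over $T$ cells with $D$ distinct differences, the radius is of order
$$\sqrt{\frac{(D/T)\ln K}{n}}+\frac{D^{1/4}}{n}.$$
The same holds for any pair feature which, together with either cell, determines the other (Theorem 3).
2. The fourth root is necessary at every distribution, with $D$ read as the number of differences needed to carry most of the mass. The first term is minimax optimal up to the logarithm (Theorem 8).
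3. For Lipschitz losses of differences, the optimal width is $n^{-1/2}+n^{-4/d}$, with no logarithmic gap (Theorem 10). The occupied-cell bound gives at best $n^{-1/(d+2)}$ for uniform inputs.

## 2. Related Work

### 2.1. Related work on algorithmic robustness

The closest results are those of Kawaguchi et al. (2022) and Wu et al. (2025). The empirical total variation bound of Cohen et al. (2020) controls the cell probabilities without the factor $\ln K$. Than et al. (2024) localize the robustness term, and Hou et al. (2023) use optimal transport. These approaches compare the distribution of one example with its empirical distribution. That comparison requires order $T$ examples for data spread over $T$ cells. For Lipschitz losses and uniform inputs in dimension $d\ge3$, it is limited to the rate $n^{-1/d}$ (Dudley, 1969).

### 2.2. Related work on generalization of pairwise learning

U-process methods (Clémençon et al., 2008; Cao et al., 2016) and stability (Lei et al., 2020) give rates of $n^{-1/2}$ or better for restricted model classes or algorithms, including regularized Mahalanobis learning. A held-out sample also gives $n^{-1/2}$. As is usual in robustness analysis, we instead consider guarantees for all robust algorithms trained on the whole sample.

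### 2.3. Related work on convolutions and confidence sets

Under regularity conditions, a convolution density is easier to estimate than its factors (Frees, 1994; Giné and Mason, 2007; Chesneau et al., 2013). In additive combinatorics, the simplicity of convolutions goes back to Bogolyubov's Fourier argument. It was developed by Croot and Sisask (2010), and recently by Alon and Pham (2025) and Hosseini et al. (2026). Those structural results assume access to the underlying set.

Several of our tools are borrowed. Choosing the smallest vector consistent with the data is the principle behind soft thresholding (Donoho, 1995). Estimating the error of an estimator on a second sample follows Robins and van der Vaart (2006). The chi-square weighting follows Acharya et al. (2015), and collision counting follows Goldreich and Ron (2000). Our lower bound uses a standard resampling argument, as in Barber (2020). To our knowledge, the bounds in Theorems 3 and 10 and the fourth-root threshold are new.

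## 3. Preliminaries

Let $\mathbf s=(z_1,\dots,z_n)$, $n\ge2$, be drawn independently from a distribution $\mu$ on $\mathcal Z$. An algorithm $\mathcal A$ maps $\mathbf s$ to a model $\mathcal A_{\mathbf s}$. For a nonnegative pairwise loss $\ell$, put
$$\mathcal L(f)=\mathbb E_{z,z'\sim\mu}\,\ell(f,z,z'),\qquad \mathcal L_{\rm emp}(f)=\frac1{n^2}\sum_{i,j=1}^n\ell(f,z_i,z_j).$$
We do not require $\ell(f,z,z)=0$. Fix in advance a measurable partition of $\mathcal Z$ into nonempty cells $\mathcal C_1,\dots,\mathcal C_K$. Let $p_a=\mu(\mathcal C_a)$, and let $\mathcal T_{\mathbf s}$ index the cells that meet $\mathbf s$.

**Definition 1 (Relation map)** A relation map is a surjection $\phi:[K]\times[K]\to[N]$ such that $b\mapsto\phi(a,b)$ and $b\mapsto\phi(b,a)$ are injective for every $a$. For $z\in\mathcal C_a$ and $z'\in\mathcal C_b$, we call $\phi(z,z'):=\phi(a,b)$ the relation of the pair.

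Note that $K\le N\le K^2$.

**Example 1** The map $\phi(a,b)=(a,b)$ distinguishes all pairs of cells. It corresponds to the existing analysis.

**Example 2** Let $\mathcal Z=[0,1)^d\times\mathcal Y$ with $\mathcal Y$ finite. Take as cells the grid cubes of side $\gamma$, indexed by $a\in\mathbb Z^d$, combined with a label. Then $\phi((a,y),(b,y'))=(a-b,y,y')$ is a relation map.

**Example 3** If the cells are indexed by a finite group, the relative position $\phi(a,b)=ab^{-1}$ is a relation map.

For $u,v\in\mathbb R^K$, define $u\star v\in\mathbb R^N$ by
$$(u\star v)_k=\sum_{\phi(a,b)=k}u_av_b.$$
Thus $r:=p\star p$ is the law of the relation of a random pair. With $e_a$ the standard basis vectors, Definition 1 gives
$$\|e_a\star v\|_2=\|v\star e_a\|_2=\|v\|_2,\qquad \max_k r_k\le\|p\|_2^2. \tag{3.1}$$
The inequality holds because the pairs with a given relation form a matching and $p_ap_b\le(p_a^2+p_b^2)/2$.

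For distributions on $[N]$ and real $M>0$, write
$$\mathrm{TV}(\rho,\rho')=\tfrac12\|\rho-\rho'\|_1,\qquad \tau_M(\rho)=1-\max_{|S|\le M}\rho(S).$$
So $\tau_M(\rho)$ is the mass outside the $\lfloor M\rfloor$ largest entries, and $|\tau_M(\rho)-\tau_M(\rho')|\le \mathrm{TV}(\rho,\rho')$. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 4. Algorithmic Robustness and Generalization

### 4.1. Robustness

**Definition 2 (Robustness for a relation map)** An algorithm $\mathcal A$ is $(\phi,\epsilon(\cdot))$-robust if, for every $\mathbf s$ and all $z,z',w,w'\in\mathcal Z$,
$$\phi(z,z')=\phi(w,w')\quad\Longrightarrow\quad|\ell(\mathcal A_{\mathbf s},z,z')-\ell(\mathcal A_{\mathbf s},w,w')|\le\epsilon(\mathbf s). \tag{4.1}$$

This implies $(K,\epsilon(\cdot))$-robustness in the sense of Bellet and Habrard (2015), which compares only a training pair with another pair from the same two cells. Section 5.1 verifies the stronger condition for their Mahalanobis learners.

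Fix one representative pair for each relation $k$, and let $h_f(k)$ be the loss of $f$ on it. Put $\omega(f)=\max_k h_f(k)-\min_k h_f(k)$. Fix $\delta\in(0,1)$.

**The risk estimate.** Define the norm
$$\|u\|_\star=\sup_{\|v\|_2\le1}\max\{\|u\star v\|_2,\|v\star u\|_2\}.$$
For differences in a finite abelian group, this is the largest modulus of a Fourier coefficient of $u$. Let $\hat p$ be the empirical cell distribution of the first $n_0=\lceil n/2\rceil$ examples, and let $\eta=\sqrt{5\ln(8N/\delta)/n_0}$. We select the flattest distribution consistent with these examples:
$$\bar p=\arg\min\big\{\|u\|_2:\ u\text{ is a distribution on }[K],\ \|u-\hat p\|_\star\le\eta\big\}. \tag{4.2}$$
This convex program has a unique solution, since $\hat p$ is feasible. Set
$$\bar r=\bar p\star\bar p,\qquad \bar{\mathcal L}(f)=\langle\bar r,h_f\rangle .$$

**The radius.** Let $J$ be the least odd integer with $J\ge8\ln(2/\delta)$, and let $m=\lfloor n/(8J)\rfloor$. If $m=0$, set $\Delta(\mathbf s)=1$. Otherwise, form $J$ disjoint blocks from the remaining examples, each consisting of four groups of size $m$.

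Within one block, let $\hat p_1,\dots,\hat p_4$ be the four empirical cell distributions. For $M\in\mathcal M:=\{1,2,4,\dots\}\cap[1,2N)$, define
$$Z_M=\sum_{k=1}^N\frac{(\hat p_1\star\hat p_2-\bar r)_k\,(\hat p_3\star\hat p_4-\bar r)_k}{\bar r_k+1/M},\qquad \hat v=2\sqrt{\langle\hat p_1,\hat p_2\rangle}+\frac{15}m,$$
$$\beta_M(v)=\sqrt M\Big(\frac1{m^2}+\frac{2v}m\Big),\qquad U_M=\sqrt{4|Z_M|+30\,\beta_M(\hat v)} .$$
The value of the block is
$$3\max_{M\in\mathcal M}\min\{U_M,\ \tau_{M/2}(\bar r)\}. \tag{4.3}$$
The radius $\Delta(\mathbf s)$ is the median of the $J$ block values, truncated at $1$.

The statistic $Z_M$ is a centered, weighted count of quadruples whose two pairs have the same relation. A sample contains order $n^4$ quadruples, which is the source of the fourth root.

**Theorem 3 (Main result)** *Let $\phi$ be a relation map. The following statements hold for every distribution $\mu$.*

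*(a) With probability at least $1-\delta$, $\mathrm{TV}(\bar r,r)\le\Delta(\mathbf s)$. On this event, every $(\phi,\epsilon(\cdot))$-robust algorithm satisfies*
$$|\mathcal L(\mathcal A_{\mathbf s})-\bar{\mathcal L}(\mathcal A_{\mathbf s})|\le\epsilon(\mathbf s)+\omega(\mathcal A_{\mathbf s})\,\Delta(\mathbf s). \tag{4.4}$$

*(b) Let $D\in[N]$ and $\sigma=D\|p\|_2^2$. With probability at least $1-\delta$, both*
$$\mathrm{TV}(\bar r,r)\le\tau_D(r)+C\sqrt{\frac{\sigma\ln(2K/\delta)}n} \tag{4.5}$$
*and*
$$\Delta(\mathbf s)\le C\left(\tau_D(r)+\sqrt{\frac{\sigma\ln(2K/\delta)}n}+\frac{D^{1/4}\ln(2/\delta)}n\right). \tag{4.6}$$

The construction uses neither $D$ nor $\sigma$, and the algorithm may train on all $n$ examples. For comparison, we recall the existing bound.

**Proposition 4 (Wu et al. 2025, Theorem 2)** *For a $(K,\epsilon(\cdot))$-robust algorithm, with probability at least $1-\delta$,*
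$$|\mathcal L(\mathcal A_{\mathbf s})-\mathcal L_{\rm emp}(\mathcal A_{\mathbf s})|\le\epsilon(\mathbf s)+C\,\xi(\mathcal A_{\mathbf s})\left(\sqrt{\frac{|\mathcal T_{\mathbf s}|\ln(2K/\delta)}n}+\frac{|\mathcal T_{\mathbf s}|\ln(2K/\delta)}n\right),$$
*where $\xi(\mathcal A_{\mathbf s})$ is the largest conditional expected loss on a pair of cells.*

**Remark 5 (Comparison)** Suppose $p$ is uniform on $T$ cells that realize $D$ relations. Then $\tau_D(r)=0$ and $\sigma=D/T\in[1,T]$. For differences on a set $A$ of cells, $\sigma$ is the doubling constant $|A-A|/|A|$.

First, Proposition 4 needs at least order $T$ examples, whereas Theorem 3 needs order $\sigma\ln K+D^{1/4}$. In Example 1 we have $\sigma=T$ and recover the earlier order. If $\sigma$ is bounded and $\ln K\le T^{1/4}$, order $T^{1/4}$ examples suffice. At that sample size, $|\mathcal T_{\mathbf s}|=n$ with probability tending to one as $T$ grows.

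Second, the change of center is necessary. Consider the algorithm whose loss is $0$ on the relations of training pairs and $1$ elsewhere. It is $(\phi,0)$-robust, with $\mathcal L_{\rm emp}=0$ and $\mathcal L\ge\tau_{n^2}(r)\ge1-n^2/T$. Hence the empirical risk is unreliable below order $\sqrt T$ examples. Since $\mathcal L_{\rm emp}$ is observed, (4.4) measures the generalization gap even when that gap is large.

For very uneven $p$, the parameter $\sigma$ can exceed $|\mathcal T_{\mathbf s}|$, and Proposition 4 may give the better guarantee.

### 4.2. Pseudo-Robustness

Discontinuous losses may violate (4.1) on some relations. Theorem 3 covers this case as well.

**Corollary 6** *Suppose $0\le\ell(\mathcal A_{\mathbf s},\cdot,\cdot)\le B(\mathbf s)$, and (4.1) holds whenever the common relation lies in a set $\mathcal R_{\mathbf s}\subseteq[N]$. With probability at least $1-\delta$,*
$$|\mathcal L(\mathcal A_{\mathbf s})-\bar{\mathcal L}(\mathcal A_{\mathbf s})|\le\bar r(\mathcal R_{\mathbf s})\,\epsilon(\mathbf s)+B(\mathbf s)\big(1-\bar r(\mathcal R_{\mathbf s})+\Delta(\mathbf s)\big).$$

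### 4.3. Optimality

We now identify a model with its loss function $g:\mathcal Z^2\to[0,1]$. A competing bound may inspect the whole sample and the whole loss function.

**Definition 7 (Valid bound)** Let $\mathcal H$ be a class of loss functions. A function $V(\mathbf s,g)$, measurable in $\mathbf s$, is a valid bound for $\mathcal H$ if
$$\mathbb P\{\mathcal L(\mathcal A_{\mathbf s})\le V(\mathbf s,\mathcal A_{\mathbf s})\}\ge0.9$$
for every $\mu$ and every algorithm with values in $\mathcal H$. Its *slack* at $g$ is $V(\mathbf s,g)-\mathcal L(g)$.

Let $\mathcal H_\phi=\{h\circ\phi:h\in[0,1]^N\}$. Every algorithm with values in $\mathcal H_\phi$ is $(\phi,0)$-robust. With $\delta=0.1$, Theorem 3 gives the valid bound $\bar{\mathcal L}+\Delta$, whose slack is at most $\mathrm{TV}(\bar r,r)+\Delta$.

**Theorem 8 (Lower bounds)** *Let $V$ be a valid bound for $\mathcal H_\phi$.*

*(a) There is an algorithm with values in $\mathcal H_\phi$ such that, for every $\mu$, with probability at least $0.8$,*
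$$V(\mathbf s,\mathcal A_{\mathbf s})-\mathcal L(\mathcal A_{\mathbf s})\ge\tau_{25n^4}(r)\ge1-25n^4\|p\|_2^2 .$$

*(b) Let $q\ge2$ and $H\ge1$ be integers. Suppose $\mathcal Z=\mathbb Z_{2q+1}\times\mathbb Z_H$, the cells are singletons, and $\phi(a,b)=a-b$. Then there are a distribution with $K\|p\|_2^2\le2q+1$ and an algorithm with values in $\mathcal H_\phi$ for which the slack is at least $c\min\{1,\sqrt{q/n}\}$ with probability at least $0.2$.*

**Remark 9** Let $D_\alpha$ be the least integer $D$ with $\tau_D(r)\le\alpha$. By part (a), slack $\alpha$ requires $n\ge(D_\alpha/25)^{1/4}$, even for a valid bound designed for this particular $\mu$. By Theorem 3, slack $C\alpha$ is attained once
$$n\ge D_\alpha^{1/4}/\alpha+D_\alpha\|p\|_2^2\ln(2K)/\alpha^2.$$

On the groups in part (b), consider the class $K\|p\|_2^2\le\sigma:=2q+1$, which contains the uniform distribution. The sample size needed for a small fixed slack throughout this class lies between
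$$\Omega(\sigma+K^{1/4})\quad\text{and}\quad O(\sigma\ln K+K^{1/4}).$$
It is therefore $\Theta(K^{1/4})$ whenever $\sigma\ln K\le K^{1/4}$.

## 5. Applications to Metric Learning

### 5.1. Robust Metric Learning Algorithms

We use the setting of Example 2. Suppose the inputs lie in a set $A$ of cubes, each of mass at most $\kappa/|A|$. Then Theorem 3 applies with $\tau_D(r)=0$ and
$$\sigma\le\kappa|\mathcal Y|^2\,|A-A|/|A|.$$
If $A$ is a box of dimension $d_0$, this is at most $\kappa|\mathcal Y|^2\,2^{d_0}$, however fine the grid is.

**Example 4 (Mahalanobis learning)** Let
$$\ell(\mathbf M,z,z')=\psi\big(\pm[1-(x-x')^\top\mathbf M(x-x')]\big),$$
where $\mathbf M\succeq0$, $\psi$ is nonnegative and $U$-Lipschitz, and the sign records whether $y=y'$. Two pairs with the same relation have input differences $u,u'$ with $\|u-u'\|_\infty\le2\gamma$. Since
$$|u^\top\mathbf Mu-u'^\top\mathbf Mu'|=|(u-u')^\top\mathbf M(u+u')|\le4d\gamma\|\mathbf M\|_{\rm op},$$
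any algorithm returning $\mathbf M_{\mathbf s}$ is $(\phi,4Ud\gamma\|\mathbf M_{\mathbf s}\|_{\rm op})$-robust. The Frobenius, $\ell_1$, $\ell_{2,1}$ and trace regularizers all dominate the operator norm.

**Example 5 (Lipschitz losses of differences)** Suppose the learned loss has the form $F_{\mathbf s}(x-x',y,y')$ and is $L(\mathbf s)$-Lipschitz in its first argument for $\|\cdot\|_\infty$. Then the algorithm is $(\phi,2\gamma L(\mathbf s))$-robust. With a Lipschitz margin loss, this includes learning an arbitrary norm, linear ranking, and Lipschitz networks applied to $x-x'$. Bilinear and kernelized similarities are generally not of this form.

For Example 5, we can combine all grid sizes and find the exact rate. Let $\mathcal H_{\rm Lip}$ consist of the functions $g(z,z')=F(x-x',y,y')$, where $F:[-1,1]^d\times\mathcal Y^2\to[0,1]$ is $1$-Lipschitz in its first argument. Other ranges and Lipschitz constants are handled by rescaling.

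**Theorem 10** *Fix $d$, $\mathcal Y$ and $\delta$. There are statistics $\tilde{\mathcal L}(\mathbf s,g)$ and $\tilde\Delta(\mathbf s)$ with the following properties. Write $\mathcal E=\sup_{g\in\mathcal H_{\rm Lip}}|\mathcal L(g)-\tilde{\mathcal L}(\mathbf s,g)|$.*

*(a) For every $\mu$, $\mathcal E\le\tilde\Delta(\mathbf s)$ with probability at least $1-\delta$.*

*Suppose further that $x$ has a density with $L^2$ norm $R<\infty$. Then there are $C'=C'(d,|\mathcal Y|,R,\delta)$ and $c'=c'(\mu)>0$ such that:*

*(b) With probability at least $1-\delta$,*
$$\mathcal E\le C'n^{-1/2}\qquad\text{and}\qquad\tilde\Delta(\mathbf s)\le C'\big(n^{-1/2}+n^{-4/d}\big).$$

*(c) For every valid bound for $\mathcal H_{\rm Lip}$, some algorithm with values in $\mathcal H_{\rm Lip}$ has slack at least $c'(n^{-1/2}+n^{-4/d})$ with probability at least $0.8$.*

*(d) Some algorithm with values in $\mathcal H_{\rm Lip}$ always has $\mathcal L_{\rm emp}(\mathcal A_{\mathbf s})=0$ and $\mathcal L(\mathcal A_{\mathbf s})\ge c'n^{-2/d}$.*

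### 5.2. Theoretical Comparisons

Table 1 compares orders of magnitude for fixed $d\ge8$ and input densities bounded above and below.

| Guarantee | Examples for fixed accuracy on $K$ cells | Rate for $\mathcal H_{\rm Lip}$ |
|---|---|---|
| Occupied-cell bound (Proposition 4) | at least $K$ | at best $n^{-1/(d+2)}$ |
| Distance from $\mu$ to its empirical distribution | $K$ | $n^{-1/d}$ |
| Any uniform bound on $\mathcal L-\mathcal L_{\rm emp}$ | at least $K^{1/2}$ | at best $n^{-2/d}$ |
| **Optimal data-dependent bound** | $\boldsymbol{K^{1/4}}$ | $\boldsymbol{n^{-4/d}}$ |
| Actual error of our risk estimate | at most $\ln K$ | at most $n^{-1/2}$ |

Table 1: Guarantees for losses of differences.

The last two rows quantify the cost of replacing an assumption by an observation. If a bound on $R$ is known, Theorem 10(b) gives a guarantee of order $n^{-1/2}$ in every dimension, with no smoothness condition. If the guarantee must hold for every distribution, its width cannot be of smaller order than $n^{-4/d}$, even when the inputs happen to be uniform.

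## 6. Proof

Apart from elementary probability inequalities, we use two known results.

**Proposition 11 (Tropp 2012, Theorem 1.6)** *Let $G_i$ be finitely many independent, centered $d_1\times d_2$ random matrices with $\|G_i\|_{\rm op}\le b$. Suppose $\sum_i\mathbb EG_iG_i^\top$ and $\sum_i\mathbb EG_i^\top G_i$ have operator norm at most $s^2$. Then, for $t>0$,*
$$\mathbb P\Big\{\Big\|\sum_iG_i\Big\|_{\rm op}\ge t\Big\}\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{s^2+bt/3}\Big).$$

**Proposition 12 (Classical; see Canonne 2020)** *Let $q\ge2$. For every possibly randomized estimator $\hat\nu$ based on $n$ independent draws, there is a distribution $\nu$ on $[q]$ under which $\mathrm{TV}(\hat\nu,\nu)\ge c\min\{1,\sqrt{q/n}\}$ with probability at least $1/3$.*

### 6.1. Proof of Theorem 3

Throughout, $v=\|p\|_2$. The first lemma shows that $\bar r$ is close to $r$, although $\bar p$ may be far from $p$ in total variation.

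**Lemma 13** *With probability at least $1-\delta/2$, $\|\bar r-r\|_2\le4\eta v$.*

**Proof** Let $L_u$ be the $N\times K$ matrix of $u'\mapsto u\star u'$. By (3.1), $\|L_{e_a}\|_{\rm op}=1$ for every $a$. Let $X_i$ be the cell of $z_i$. The matrices $G_i=L_{e_{X_i}}-L_p$, $i\le n_0$, are centered and have norm at most $2$. Moreover,
$$\mathbb EG_iG_i^\top\preceq\mathbb EL_{e_{X_i}}L_{e_{X_i}}^\top\preceq I,$$
and likewise $\mathbb EG_i^\top G_i\preceq I$. If $\eta\le2$, Proposition 11 gives
$$\mathbb P\{\|L_{\hat p-p}\|_{\rm op}>\eta\}\le2Ne^{-n_0\eta^2/5}=\delta/4.$$
If $\eta>2$, this probability is zero. The same argument applies to $u'\mapsto u'\star u$. Hence $\|\hat p-p\|_\star\le\eta$ with probability at least $1-\delta/2$.

On this event $p$ is feasible in (4.2), so $\|\bar p\|_2\le v$ and $\|\bar p-p\|_\star\le2\eta$. Each term on the right of
$$\bar r-r=(\bar p-p)\star\bar p+p\star(\bar p-p)$$
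therefore has Euclidean norm at most $2\eta v$. ∎

**Lemma 14** *Let $Y,Y'$ be independent, identically distributed random vectors with mean $y$ and covariance $\Sigma$, where $\|\Sigma\|_F\le\theta$. Then $\mathbb E|\langle Y,Y'\rangle|\le\|y\|_2^2+\theta$. If $\|y\|_2^2\ge15\theta$, then $\langle Y,Y'\rangle\ge\|y\|_2^2/4$ with probability at least $3/4$.*

**Proof** The inner product has mean $\|y\|_2^2$ and variance
$$2y^\top\Sigma y+\|\Sigma\|_F^2\le2\theta\|y\|_2^2+\theta^2.$$
Its second moment is thus at most $(\|y\|_2^2+\theta)^2$, which gives the first claim. For the second, Chebyshev's inequality bounds the failure probability by $\frac{16}9\big(\frac2{15}+\frac1{225}\big)<\frac14$. ∎

Assume for now that $m\ge1$. We condition on the first $n_0$ examples, so that $\bar r$ is fixed and the blocks are independent. For $M\in\mathcal M$, let $W$ be the diagonal matrix with entries $w_k=1/(\bar r_k+1/M)\le M$. Put
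$$\|u\|_W=\|W^{1/2}u\|_2,\qquad x_M=\|r-\bar r\|_W.$$
Then $Z_M=\langle Y,Y'\rangle$, where $Y=W^{1/2}(\hat p_1\star\hat p_2-\bar r)$ and $Y'$ is an independent copy. Also $\|\mathbb EY\|_2=x_M$.

The next lemma is the key step. It bounds the fluctuations of the dependent pairs using only $x_M$, which $Z_M$ estimates, and $v$, which $\hat v$ bounds. This is why no assumption on $p$ is needed.

**Lemma 15** *For every $p$, $\|\mathrm{Cov}(Y)\|_F\le(1+x_M)\,\beta_M(v)$.*

**Proof** The vector $\hat p_1\star\hat p_2$ averages $m^2$ terms of the form $e_X\star e_{X'}$, with $X,X'$ independent and distributed as $p$. Two terms are independent unless they share an example. Counting the possible overlaps gives
$$\mathrm{Cov}(\hat p_1\star\hat p_2)=\frac{\mathrm{Cov}(e_X\star e_{X'})}{m^2}+\frac{m-1}{m^2}\big(\mathrm{Cov}(e_X\star p)+\mathrm{Cov}(p\star e_X)\big)\preceq\frac{\mathrm{diag}(r)}{m^2}+\frac{S_1+S_2}m,$$
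where $S_1=\mathbb E(e_X\star p)(e_X\star p)^\top$ and $S_2=\mathbb E(p\star e_X)(p\star e_X)^\top$.

For the diagonal term,
$$\|W^{1/2}\mathrm{diag}(r)W^{1/2}\|_F^2=\sum_kw_k^2r_k^2\le M\|r\|_W^2 .$$
For $S_1$, let $g_{ab}=(e_a\star p)^\top W(e_b\star p)$. Nonnegativity and (3.1) give $0\le g_{ab}\le Mv^2$. Bilinearity gives $\sum_{a,b}p_ap_bg_{ab}=\|r\|_W^2$. Consequently,
$$\|W^{1/2}S_1W^{1/2}\|_F^2=\sum_{a,b}p_ap_b\,g_{ab}^2\le Mv^2\|r\|_W^2 .$$
The same holds for $S_2$. The Frobenius norm is monotone on positive semidefinite matrices, so $\|\mathrm{Cov}(Y)\|_F\le\|r\|_W\,\beta_M(v)$. Finally, $\|\bar r\|_W^2\le\sum_k\bar r_k=1$, and hence $\|r\|_W\le1+x_M$. ∎

**Proof of Theorem 3** Write $t=\mathrm{TV}(\bar r,r)$. We use the following consequence of Hoeffding's inequality twice. If each block value satisfies a fixed one-sided bound with conditional probability at least $3/4$, then the median violates it with probability at most $e^{-J/8}\le\delta/2$.

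*Part (a).* If $m=0$, then $t\le1=\Delta$. Otherwise, let $M$ be the least element of $\mathcal M$ with $\tau_M(\bar r)\le t/2$. It exists because $\max\mathcal M\ge N$, and it does not depend on the blocks. By minimality, or because $\tau_{1/2}=1$ when $M=1$,
$$\tau_{M/2}(\bar r)\ge t/2. \tag{6.1}$$
Let $S$ index the $\min\{M,N\}$ largest entries of $\bar r$. By Cauchy–Schwarz,
$$t=\sum_k(\bar r_k-r_k)_+\le\tau_M(\bar r)+x_M\Big(\sum_{k\in S}(\bar r_k+1/M)\Big)^{1/2}\le\frac t2+\sqrt2\,x_M .$$
Since also $t\le1$, we obtain
$$t\le3\min\{x_M,1\}. \tag{6.2}$$

We claim that $U_M\ge\min\{x_M,1\}$ with conditional probability at least $3/4$. There are two cases.

Suppose first that $\min\{x_M,1\}^2\le30\beta_M(v)$. Then it suffices that $\hat v\ge v$, which is automatic if $v\le15/m$. If $v>15/m$, apply Lemma 14 to $\hat p_1,\hat p_2$. Their covariance is dominated by $\mathrm{diag}(p)/m$, so we may take $\theta=v/m$. With probability at least $3/4$, we get $\langle\hat p_1,\hat p_2\rangle\ge v^2/4$ and hence $\hat v\ge v$.

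Suppose instead that $\min\{x_M,1\}^2>30\beta_M(v)$. Lemma 15 gives
$$\|\mathrm{Cov}(Y)\|_F\le\frac{(1+x_M)\min\{x_M,1\}^2}{30}\le\frac{x_M^2}{15}.$$
By Lemma 14, $4Z_M\ge x_M^2$ with probability at least $3/4$. This proves the claim.

By (6.1), (6.2) and the claim, each block value (4.3) is at least $t$ with probability at least $3/4$. Thus $\Delta\ge t$ with probability at least $1-\delta/2$. For $f=\mathcal A_{\mathbf s}$, robustness gives $|\mathcal L(f)-\langle r,h_f\rangle|\le\epsilon(\mathbf s)$. Since $|\langle r-\bar r,h_f\rangle|\le\omega(f)\,t$, inequality (4.4) follows.

*Part (b).* Put $\tau=\tau_D(r)$ and $\alpha=\sqrt D\,\|\bar r-r\|_2$. Separating the $D$ largest entries of $r$ gives
$$t=\sum_k(r_k-\bar r_k)_+\le\tau+\alpha. \tag{6.3}$$
By Lemma 13 and $N\le K^2$, with probability at least $1-\delta/2$,
$$\alpha\le4\eta\sqrt\sigma\le C\sqrt{\sigma\ln(2K/\delta)/n}. \tag{6.4}$$
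This proves (4.5).

If $m=0$, then $n\le C\ln(2/\delta)$ and (4.6) is trivial. Otherwise $1/m\le16J/n\le C\ln(2/\delta)/n$. By (6.4), it remains to show that, with conditional probability at least $1-\delta/2$,
$$\Delta\le C\big(\tau+\alpha+D^{1/4}/m+\sqrt{\sigma/m}\big). \tag{6.5}$$
Since $\Delta\le1$, we may assume $\alpha\le1$ and $\tau\le1/2$. Then (3.1) implies $\sigma\ge1-\tau\ge1/2$. Choose $D'\in\mathcal M$ with $D\le D'<2D$.

For $M\in\mathcal M$ with $M>D'$, we have $M/2\ge D$. By (6.3),
$$\tau_{M/2}(\bar r)\le\tau+t\le2\tau+\alpha. \tag{6.6}$$
For $M\le D'$, we have $x_M^2\le(M/D)\alpha^2\le2$. Lemmas 14 and 15 give
$$\mathbb E|Z_M|\le(M/D)\alpha^2+3\beta_M(v).$$
By Jensen's inequality, $\mathbb E\hat v\le2v+15/m$, so $\mathbb E\beta_M(\hat v)\le31\beta_M(v)$. Summing geometric series and using $\sigma\ge1/2$,
$$\mathbb E\max_{M\le D'}U_M^2\le\sum_{M\le D'}\mathbb EU_M^2\le C\Big(\alpha^2+\frac{\sqrt D}{m^2}+\frac{\sqrt\sigma}m\Big)\le C\Big(\alpha^2+\frac{\sqrt D}{m^2}+\frac{\sigma}m\Big).$$
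By Markov's inequality and (6.6), each block value is at most the right side of (6.5) with probability at least $3/4$. Taking the median completes the proof. ∎

**Proof of Corollary 6** Let $f=\mathcal A_{\mathbf s}$. Let $\tilde h(k)$ be its expected loss given relation $k$, with $\tilde h(k)=h_f(k)$ if $r_k=0$. Then
$$\mathcal L(f)-\bar{\mathcal L}(f)=\langle r-\bar r,\tilde h\rangle+\langle\bar r,\tilde h-h_f\rangle.$$
On the event of Theorem 3(a), the first term has absolute value at most $B(\mathbf s)\Delta(\mathbf s)$. In the second, $|\tilde h-h_f|$ is at most $\epsilon(\mathbf s)$ on $\mathcal R_{\mathbf s}$ and at most $B(\mathbf s)$ elsewhere. ∎

### 6.2. Proof of Theorem 8

A sample of size $n$ cannot exclude a population of $5n^2$ points, and such a population has only $25n^4$ pairs.

**Lemma 16** *Let $V$ be a valid bound for $\mathcal H$, let $\mathcal G\subseteq\mathcal H$ be finite, and put $Q=5n^2$. Suppose each $\mathbf w\in\mathcal Z^Q$ is measurably assigned some $g_{\mathbf w}\in\mathcal G$ with $g_{\mathbf w}(w_i,w_j)\ge\lambda$ for all $i,j$. Let $\mathcal A_{\mathbf s}$ maximize $V(\mathbf s,\cdot)$ over $\mathcal G$. Then, for every $\mu$, $V(\mathbf s,\mathcal A_{\mathbf s})\ge\lambda$ with probability at least $0.8$.*

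**Proof** Let $E=\{\mathbf s:\max_{g\in\mathcal G}V(\mathbf s,g)\ge\lambda\}$. Draw $\mathbf w\sim\mu^Q$ and independent uniform indices $i_1,\dots,i_n\in[Q]$. Put $\mathbf s'=(w_{i_1},\dots,w_{i_n})$.

Given $\mathbf w$, the sample $\mathbf s'$ consists of independent draws from the empirical distribution of $\mathbf w$. Under that distribution, $g_{\mathbf w}$ has risk at least $\lambda$. Validity for the constant algorithm $g_{\mathbf w}$ gives $\mathbb P\{\mathbf s'\in E\}\ge0.9$.

The indices repeat with probability at most $n^2/(2Q)=0.1$. Conditionally on their being distinct, $\mathbf s'$ has law $\mu^n$. Therefore $\mu^n(E)\ge0.8$. ∎

**Proof of Theorem 8** *Part (a).* Let $\mathcal G=\{\mathbf 1_S\circ\phi:|S|\le25n^4\}$, and let $g_{\mathbf w}$ indicate the relations realized within $\mathbf w$. Lemma 16 applies with $\lambda=1$. Every member of $\mathcal G$ has risk at most $1-\tau_{25n^4}(r)$, which proves the first inequality. The second follows from (3.1).

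*Part (b).* For a distribution $\nu$ on $\{1,\dots,q\}\subset\mathbb Z_{2q+1}$, let $p_\nu$ be the product of $\frac34e_0+\frac14\nu$ with the uniform distribution on $\mathbb Z_H$. Then $K\|p_\nu\|_2^2\le2q+1$. A sample from $p_\nu$ can be simulated from a sample of the same size from $\nu$.

The law $r_\nu=p_\nu\star p_\nu$ is the product of the uniform distribution on $\mathbb Z_H$ with
$$\tfrac9{16}e_0+\tfrac3{16}(\nu+\check\nu)+\tfrac1{16}\,\nu*\check\nu,$$
where $\check\nu(a)=\nu(-a)$ and $*$ is convolution. The sets $\{1,\dots,q\}$ and $\{-1,\dots,-q\}$ are disjoint, and $\|\nu*\check\nu-\nu'*\check\nu'\|_1\le2\|\nu-\nu'\|_1$. Hence
$$\mathrm{TV}(r_\nu,r_{\nu'})\ge\big(\tfrac6{16}-\tfrac2{16}\big)\mathrm{TV}(\nu,\nu')=\tfrac14\mathrm{TV}(\nu,\nu'). \tag{6.7}$$

Call $\nu'$ feasible if $\langle r_{\nu'},h\rangle\le V(\mathbf s,h\circ\phi)$ for all $h\in\{0,1\}^N$. The feasible set is compact. Let $\hat\nu$ be its lexicographically first element, or a fixed distribution if it is empty. Choose $\nu$ as in Proposition 12 for this estimator, and take $\mu=p_\nu$.

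Apply validity to the algorithm that minimizes the slack over $h\in\{0,1\}^N$. It shows that $\nu$ is feasible with probability at least $0.9$. On that event $\hat\nu$ is feasible too, and (6.7) gives
$$\max_{h\in\{0,1\}^N}\big(V(\mathbf s,h\circ\phi)-\langle r_\nu,h\rangle\big)\ge\max_{h\in\{0,1\}^N}\langle r_{\hat\nu}-r_\nu,h\rangle\ge\tfrac14\mathrm{TV}(\hat\nu,\nu).$$
The algorithm attaining the maximum on the left has the required slack with probability at least $1/3-0.1>0.2$. ∎

### 6.3. Proof of Theorem 10

**Proof** *Parts (a) and (b).* We chain over dyadic grids. Put $I=\lceil\log_2n\rceil$ and, with coordinatewise rounding,
$$u_j=2^{-j}\big(\lfloor2^jx\rfloor-\lfloor2^jx'\rfloor\big)\quad(0\le j\le I),\qquad u_{-1}=0.$$
Then $u_0=0$, $\|u_I-(x-x')\|_\infty\le1/n$, and $u_j-u_{j-1}\in\{-2^{-j},0,2^{-j}\}^d$.

At level $j$, use the $K_j=2^{jd}|\mathcal Y|$ cells formed by a dyadic cube of side $2^{-j}$ and a label. The tuple $\phi_j=(u_j,u_{j-1},y,y')$ is a function of the two cells. It refines the map of Example 2, so it is a relation map onto its image. That image has size $N_j\le6^d\,2^{jd}|\mathcal Y|^2$.

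For $g\in\mathcal H_{\rm Lip}$ represented by $F$, define
$$h_0=F(0,y,y'),\qquad h_j=F(u_j,y,y')-F(u_{j-1},y,y')\quad(j\ge1).$$
Each $h_j$ is a function of $\phi_j$ with oscillation at most $2^{1-j}$. Their sum is within $1/n$ of $g$ everywhere.

Let $j_*=\lceil(4/d)\log_2n\rceil$ and $\delta_j=\frac\delta5(2^{-j}+2^{-|j-j_*|})$, so that $\sum_j\delta_j\le\delta$. Apply the construction of Section 4.1 to $\phi_j$ with confidence parameter $\delta_j$. Denote the resulting estimate, its total variation error and its radius by $\bar r^{(j)}$, $t_j$ and $\Delta_j$. Define
$$\tilde{\mathcal L}(\mathbf s,g)=\sum_{j=0}^I\langle\bar r^{(j)},h_j\rangle,\qquad\tilde\Delta=\frac1n+\sum_{j=0}^I2^{1-j}\Delta_j .$$
Then
$$\mathcal E\le\frac1n+\sum_{j=0}^I2^{1-j}t_j. \tag{6.8}$$
Theorem 3(a) and a union bound prove (a).

Under the density assumption, Cauchy–Schwarz on each cube shows that the level-$j$ cell distribution has squared Euclidean norm at most $2^{-jd}R^2$. We apply Theorem 3(b) with $D=N_j$, for which the tail vanishes and $\sigma\le6^d|\mathcal Y|^2R^2$. Also,
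$$\ln(2K_j/\delta_j)\le C'(j+1),\qquad\ln(2/\delta_j)\le C'(1+|j-j_*|).$$
With probability at least $1-\delta$, simultaneously for all $j\le I$,
$$t_j\le C'\sqrt{\frac{j+1}n},\qquad\Delta_j\le C'\sqrt{\frac{j+1}n}+C'\,\frac{2^{jd/4}(1+|j-j_*|)}n .$$
The first inequality and (6.8) give $\mathcal E\le C'n^{-1/2}$. Using the second for $j\le j_*$, and $\Delta_j\le1$ for $j>j_*$, we get
$$\tilde\Delta\le C'n^{-1/2}+2n^{-4/d}+\frac{C'}n\sum_{j=0}^{j_*}2^{j(d/4-1)}(1+j_*-j).$$
If $d\ge5$, the last term is at most $C'2^{j_*(d/4-1)}/n\le C'n^{-4/d}$. If $d\le4$, it is at most $C'(1+j_*)^2/n\le C'n^{-1/2}$. This proves (b).

*Parts (c) and (d).* By Cauchy–Schwarz, $R\ge1$ and $x-x'$ has a density bounded by $R^2$. For a nonempty set $P\subset[-1,1]^d$ with at most $M$ points, define
$$g_P(z,z')=\min\{1,\mathrm{dist}_\infty(x-x',P)\},\qquad\gamma_M=\tfrac12(2MR^2)^{-1/d}.$$
Both $g_P$ and $1-g_P$ belong to $\mathcal H_{\rm Lip}$. The difference $x-x'$ lies within $\gamma_M$ of $P$ with probability at most $MR^2(2\gamma_M)^d=1/2$. Therefore
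$$\mathcal L(g_P)\ge\gamma_M/2. \tag{6.9}$$
Taking $P$ to be the set of training differences and $M=n^2$ proves (d).

For (c), take $M=25n^4$ and fix a finite $(\gamma_M/4)$-net of $[-1,1]^d$. Let $\mathcal G$ consist of the functions $1-g_P$, where $P$ is a nonempty subset of the net with at most $M$ points. Rounding the input differences of $\mathbf w\in\mathcal Z^Q$ to the net verifies the hypothesis of Lemma 16 with $\lambda=1-\gamma_M/4$. By (6.9), the resulting algorithm has slack at least $\gamma_M/4\ge c'n^{-4/d}$ with probability at least $0.8$.

It remains to obtain slack $c'n^{-1/2}$. Let $X$ be the first input coordinate, and consider the constant algorithm $g=(X-X')^2/2\in\mathcal H_{\rm Lip}$. Its risk is $\mathrm{Var}(X)$. Put
$$\varphi=(X-\mathbb EX)^2-\mathrm{Var}(X),\qquad\kappa=\mathbb E\varphi^2.$$
Then $|\varphi|\le1$, and $\kappa>0$ because $X$ has a density. Define $d\mu'=(1+\theta\varphi)\,d\mu$ with $\theta=1/(6\sqrt n)$. By Cauchy–Schwarz,
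$$\mathrm{Var}_{\mu'}(X)-\mathrm{Var}_\mu(X)=\theta\kappa-\theta^2\big(\mathbb E[\varphi\,(X-\mathbb EX)]\big)^2\ge\theta\kappa/2 .$$
The chi-square bound on total variation gives
$$\mathrm{TV}(\mu'^n,\mu^n)\le\tfrac12\sqrt{(1+\theta^2)^n-1}\le\tfrac12\sqrt{e^{1/36}-1}<0.1 .$$
Validity under $\mu'$ therefore forces $V(\mathbf s,g)\ge\mathrm{Var}_\mu(X)+\theta\kappa/2$ with probability at least $0.8$ under $\mu$. Choosing whichever of the two algorithms has the larger guaranteed slack proves (c). ∎

## 7. Conclusion

For losses of differences, the number of occupied cells is not the limit of data-dependent robustness analysis. The law of the differences can be learned at a rate governed by the doubling constant. Verifying this from the sample takes, in addition, about the fourth root of the number of differences. For Lipschitz losses, the optimal width is $n^{-1/2}+n^{-4/d}$ at every square-integrable density.

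The results have three limitations. In Remark 9, a logarithmic gap remains when the doubling term dominates. The fourth-root threshold is sharp at fixed accuracy, but we have not determined whether the decay $D^{1/4}/n$ beyond it can be improved. Finally, the guarantees are statistical: program (4.2) has $K$ variables, and the constant $C'$ in Theorem 10 grows exponentially with $d$. Whether the fourth-root law can be attained in time close to linear in the sample size remains open.

## References

J. Acharya, C. Daskalakis, and G. Kamath. Optimal testing for properties of distributions. In *NeurIPS*, 2015.

N. Alon and H. T. Pham. Random Cayley graphs and random sumsets. *arXiv:2509.02561*, 2025.

R. F. Barber. Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 14(2), 2020.

A. Bellet and A. Habrard. Robustness and generalization for metric learning. *Neurocomputing*, 151:259–267, 2015.

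C. L. Canonne. A short note on learning discrete distributions. *arXiv:2002.11457*, 2020.

Q. Cao, Z.-C. Guo, and Y. Ying. Generalization bounds for metric and similarity learning. *Machine Learning*, 102(1):115–132, 2016.

C. Chesneau, F. Comte, and F. Navarro. Fast nonparametric estimation for convolutions of densities. *Canadian Journal of Statistics*, 41(4), 2013.

S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36(2):844–874, 2008.

D. Cohen, A. Kontorovich, and G. Wolfer. Learning discrete distributions with infinite support. In *NeurIPS*, 2020.

E. Croot and O. Sisask. A probabilistic technique for finding almost-periods of convolutions. *Geometric and Functional Analysis*, 20(6), 2010.

D. L. Donoho. De-noising by soft-thresholding. *IEEE Transactions on Information Theory*, 41(3), 1995.

R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics*, 40(1), 1969.

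E. W. Frees. Estimating densities of functions of observations. *Journal of the American Statistical Association*, 89, 1994.

E. Giné and D. M. Mason. On local U-statistic processes and the estimation of densities of functions of several sample variables. *Annals of Statistics*, 35(3), 2007.

O. Goldreich and D. Ron. On testing expansion in bounded-degree graphs. *ECCC* TR00-020, 2000.

K. Hosseini, Z. Kelley, and S. Lovett. Improvements and barriers on the Bogolyubov–Ruzsa theorem. *arXiv:2612.03344*, 2026.

S. Hou, P. Kassraie, A. Kratsios, A. Krause, and J. Rothfuss. Instance-dependent generalization bounds via optimal transport. *JMLR*, 24, 2023.

K. Kawaguchi, Z. Deng, K. Luh, and J. Huang. Robustness implies generalization via data-dependent generalization bounds. In *ICML*, pages 10866–10894, 2022.

Y. Lei, A. Ledent, and M. Kloft. Sharper generalization bounds for pairwise learning. In *NeurIPS*, pages 21236–21246, 2020.

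J. Robins and A. van der Vaart. Adaptive nonparametric confidence sets. *Annals of Statistics*, 34(1), 2006.

K. Than, D. Phan, and G. Vu. Gentle local robustness implies generalization. *arXiv:2412.06381*, 2024.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

D. Wu, R. Wu, and Y. Lei. Data-dependent algorithmic robustness analysis of pairwise learning. In *ACML*, 2025.

H. Xu and S. Mannor. Robustness and generalization. *Machine Learning*, 86:391–423, 2012.
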